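# Online Nonconvex Min-max Problems: A Short Analysis with One Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cheng, Liang and Huang (2023) proved that time-smoothed online gradient descent ascent (TSODA) attains small local Nash equilibrium regret on online nonconvex-strongly-concave problems, and they bounded the number of iterations it needs. We give a short, self-contained proof of both guarantees. The main observation is that a potential built from function values, familiar from offline min-max optimization, decreases at every inner iteration and changes by at most $10M/w$ when the window slides. Here $M$ bounds the losses and $w$ is the window size. No error of the maximizing player then has to be propagated across iterations or rounds. We recover the regret bound with its original constants. For stepsizes of the original orders, we obtain the iteration bound with its original leading constant and without its other three terms.

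## 1 Introduction

In online min-max optimization, two players repeatedly commit to decisions before the current objective is revealed. When the objectives are nonconvex for the minimizing player, it is natural to ask for near-stationarity instead of global optimality. Huang et al. (2023) formalized this goal as the *local Nash equilibrium (NE)-regret* and achieved it with TSODA, which runs gradient descent ascent (GDA) on the average of the last $w$ losses until a stopping test succeeds. Their main result consists of a regret bound (their Theorem 1) and an iteration bound (their Theorem 2).

Most of their proof follows the squared distance from the iterate $y$ to the exact maximizer. Within a round, this distance obeys a recursion that is unrolled and substituted into two further estimates. Between rounds, it is bounded afresh through the stopping test and the variation of the environment. This raises a question: *can the iterations be counted without following the maximizer?* We show that they can.

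### 1.1 Our contributions

- We prove the **iteration bound** with a one-step descent inequality and a telescoping sum. The resulting bound involves neither the variation of the environment nor the diameter of the constraint set. It also permits a larger stepsize, which lowers the dependence on the condition number from $\kappa^3$ to $\kappa^2$.
- We prove the **regret bound** by applying one elementary stability inequality twice.
- The proofs do not need smoothness of the max-function, Lipschitz continuity of the maximizer, or an external error bound theorem. They also cover the rounds $t<w$, in which the window is only partly filled and the averaged loss need not be $\mu$-strongly concave.

We treat exact gradients only, and do not consider the stochastic extension in Huang et al. (2023).

### 1.2 Related Work

**Online Min-max Optimization.** The problem, the algorithm and the target bounds are due to Huang et al. (2023), and theirs is the only earlier proof of these bounds that we know. We retain their three-term decomposition of the regret and their estimate of the drift of the maximizer.

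**Online Nonconvex Optimization.** Hazan et al. (2017) introduced sliding-window local regret for minimization, and Hallak et al. (2021) extended it to composite problems. Our way of counting iterations comes from Hazan et al.: each step lowers a bounded quantity that a new round can raise by only $O(M/w)$.

**Offline Min-max Optimization.** The distance recursion described above goes back to Lin et al. (2020), and Chen et al. (2021) include that distance in a Lyapunov function. Potentials that add a multiple of the maximizing player's value gap to the max-function appear in Yang et al. (2020; 2022). Closest to our inner-loop argument is Li et al. (2026), who analyze projected GDA through $2\max_y f-f$ and the error bound of Pang (1987). The form of our potential is thus borrowed. What we add is a direct proof of its descent, and the observation that its stability under uniform perturbations of the loss settles the online count.

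### 1.3 Notations

Norms are Euclidean and $[T]=\{1,\dots,T\}$. The projection onto $\mathcal Y$ is $\mathcal P_{\mathcal Y}$, and the normal cone at $u\in\mathcal Y$ is
$$N(u)=\{p:\langle p,z-u\rangle\le0\ \text{ for all }z\in\mathcal Y\}.$$
Recall that $z-\mathcal P_{\mathcal Y}(z)\in N(\mathcal P_{\mathcal Y}(z))$, and that $\nabla H(u)\in N(u)$ whenever $u$ maximizes a differentiable function $H$ over $\mathcal Y$.

## 2 Problem Setup

In round $t\in[T]$, the learner plays $(x_t,y_t)\in\mathbb R^m\times\mathcal Y$ and then observes $f_t:\mathbb R^m\times\mathbb R^n\to\mathbb R$. We work under the assumptions of Huang et al. (2023).

**Assumption 1** (Smoothness). *Each full gradient $\nabla f_t=(\nabla_xf_t,\nabla_yf_t)$ is $\ell$-Lipschitz.*

**Assumption 2** (Strong Concavity). *Each function $f_t(x,\cdot)$ is $\mu$-strongly concave.*

**Assumption 3** (Boundedness). *The set $\mathcal Y$ is convex and compact with diameter $D$, and $|f_t|\le M$ on $\mathbb R^m\times\mathcal Y$.*

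We write $\kappa=\ell/\mu\ge1$ and set $f_t=0$ for $t\le0$.

## 3 What Is Being Measured?

### 3.1 Local NE-Regret

Fix a window size $w$, which we suppress in the following notation:
$$F_t=\frac1w\sum_{i=0}^{w-1}f_{t-i},\qquad \Phi_t(x)=\max_{y\in\mathcal Y}F_t(x,y),\qquad y_t^*(x)=\arg\max_{y\in\mathcal Y}F_t(x,y).$$
Since $F_0=0$, we let $y_0^*$ be any point of $\mathcal Y$.

**Definition 1** (Local NE-Regret). $\mathfrak R_w^{NE}(T)=\sum_{t=1}^T\|\nabla\Phi_t(x_t)\|^2$.

Differentiability of $\Phi_t$ is proved in Lemma A.3.

### 3.2 Variation of the Losses

**Definition 2** (Sliding-window Variations).
$$V_w^1[T]=\sum_{t=1}^T\sup_x\|\nabla_xf_t(x,y_t^*(x))-\nabla_xf_{t-w}(x,y_t^*(x))\|^2,$$
$$V_w^2[T]=\sum_{t=1}^T\sup_x\|\nabla_yf_t(x,y_t^*(x))-\nabla_yf_{t-w}(x,y_{t-1}^*(x))\|^2.$$

## 4 TSODA and Its Guarantees

### 4.1 The Algorithm

Given stepsizes $\eta_x,\eta_y>0$, one GDA step in round $t$ maps $(x,y)$ to
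$$x^+=x-\eta_x\nabla_xF_t(x,y),\qquad y^+=\mathcal P_{\mathcal Y}\big(y+\eta_y\nabla_yF_t(x,y)\big).\tag{1}$$
The stopping test uses
$$S_t(x,y)=\|\nabla_xF_t(x,y)\|^2+A^2\|y^+-y\|^2,\qquad A=\Big(\frac{2\kappa}{\eta_y}+\ell\Big)(1+\ell\eta_y).$$

> **Algorithm 1** (TSODA; Huang et al., 2023). Choose $\delta>0$ and $(x_1,y_1)\in\mathbb R^m\times\mathcal Y$. For $t=1,\dots,T$:
> 1. Play $(x_t,y_t)$, observe $f_t$, and set $(x,y)=(x_t,y_t)$.
> 2. While $S_t(x,y)>\delta^2/(2w^2)$, replace $(x,y)$ by $(x^+,y^+)$.
> 3. Set $(x_{t+1},y_{t+1})=(x,y)$.

This is the iteration that Huang et al. write out and analyze in their Section 6.2. Their pseudocode also forces one step per round, and it can be read as updating $x$ before $y$. Remark 2 in the appendix covers both variants.

### 4.2 Theoretical Guarantees

**Theorem 1** (Regret Bound). *Under Assumptions 1–3, let $w\ge2$. For any stepsizes for which the inner loops terminate, including all those in Theorem 2,*
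$$\mathfrak R_w^{NE}(T)\le\frac3{w^2}\Big(T\delta^2+\frac{(\kappa w)^2}{(w-1)^2}V_w^2[T]+V_w^1[T]\Big).$$

This is the original inequality, whose right-hand side is undefined at $w=1$.

**Theorem 2** (Iteration Bound). *Under Assumptions 1–3, let $w\ge1$ and suppose that one of the following holds:*

- *(a) $\eta_x=1/(8\kappa^3\ell)$ and $\eta_y=1/(2\ell)$;*
- *(b) $\eta_x=1/(8\kappa^3\ell)$, $\eta_y=1/\ell$ and $\kappa\ge2$;*
- *(c) $\eta_y\le1/\ell$ and $\eta_x\le\eta_y/(30\kappa^2)$.*

*Then the total number $\tau$ of inner iterations is at most $48MwT/(\eta_x\delta^2)$. In cases (a) and (b), this reads*
$$\tau\le\frac{384\kappa^3\ell MwT}{\delta^2}.$$
*Each iteration costs at most $w$ gradient calls, as does the final test of each round.*

**Comparison to the Original Bound.** For $\eta_x=\Theta(1/(\kappa^3\ell))$ and $\eta_y=\Theta(1/\ell)$, Huang et al. state
$$\tau\le\frac{384\kappa^3\ell MwT}{\delta^2}+\frac{576\kappa^2T}{\mu}+\frac{576D^2\kappa^3\ell^2w^2}{\delta^2}+\frac{1152\,w^2\kappa^5}{(w-1)^2\delta^2}V_w^2[T].\tag{2}$$
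Case (a) has stepsizes of these orders and gives (2), without its last three terms, for every $\kappa\ge1$. Case (b) does the same for the particular stepsizes used in their appendix. For that particular pair and $\kappa<2$, we obtain the one-term bound with $768$ in place of $384$ (Remark 1).

**Dependence on the Condition Number.** Case (c) with $\eta_y=1/\ell$ and $\eta_x=1/(30\kappa^2\ell)$ gives $\tau\le1440\kappa^2\ell MwT/\delta^2$, with the same regret bound. This matches the $\kappa^2$ dependence of offline GDA (Lin et al., 2020).

## 5 Proof Overview

Complete proofs are in Appendix A.

### 5.1 Key Ideas for Theorem 1

The maximizer of a strongly concave function moves little when the gradient is perturbed. Both a projected gradient step and a shift of the window can be viewed as such perturbations. The first shows that $y_t$ is close to $y^*_{t-1}(x_t)$, and the second that $y^*_{t-1}(x_t)$ is close to $y^*_t(x_t)$. The triangle inequality then bounds the regret.

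### 5.2 Key Ideas for Theorem 2

Let $G_t(x,y)=\Phi_t(x)-F_t(x,y)$ be the gap of the maximizing player, which is nonnegative for $y\in\mathcal Y$. We use the potential
$$\Psi_t=F_t+3G_t=3\Phi_t-2F_t\ \ge\ \Phi_t.$$
The second expression shows that ascent in $y$ lowers $\Psi_t$. The first shows that descent in $x$ lowers it too, up to the growth of the gap. Together these give a decrease of at least $\frac5{12}\eta_xS_t$ per step. When the window slides, $F_t$ and its maximum $\Phi_t$ each change by at most $2M/w$, so $\Psi_t$ changes by at most $10M/w$.

**What Is Saved.** In the original proof, descent is established only for a whole inner loop, and with a remainder proportional to $\|y_t-y_t^*(x_t)\|^2$. Estimating that remainder produces the last three terms of (2). Here every single step descends, so there is no recursion to unroll and no remainder to estimate.

## 6 Conclusions

We reproved the regret and iteration guarantees of TSODA from four short lemmas. With a potential made of function values, iterations can be counted as in online minimization. The proof also shows that, for bounded losses, the number of iterations can be bounded regardless of how the environment varies.

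# Appendix

## A Proofs for Section 4

### A.1 Technical Lemmas

Fix a round $t\ge1$ and drop its index. The function $F$ is $\nu$-strongly concave in $y$ and $\kappa\nu$-smooth, where
$$\nu=\nu_t=\mu\min\{t,w\}/w\le\mu.$$
For a point $(x,y)\in\mathbb R^m\times\mathcal Y$, write
$$y^*=y^*(x),\qquad g=\nabla_xF(x,y),\qquad r=\|y^+-y\|,\qquad\beta=\sqrt{\kappa^2-1}.$$
When $y$ is replaced by $z$, the full gradient of $F$ changes by at most $\kappa\nu\|z-y\|$, while its $y$-block changes by at least $\nu\|z-y\|$. By Pythagoras,
$$\|\nabla_xF(x,z)-\nabla_xF(x,y)\|\le\beta\nu\|z-y\|.\tag{3}$$

The first lemma is the classical stability estimate for strongly monotone variational inequalities.

**Lemma A.1** (Stability). *Let $H$ be differentiable and $\sigma$-strongly concave, and let $u,v\in\mathcal Y$. If $\nabla H(u)+p\in N(u)$ and $\nabla H(v)+q\in N(v)$, then $\sigma\|u-v\|\le\|p-q\|$.*

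*Proof.* Test the first inclusion at $v$ and the second at $u$, and add. With strong concavity, this gives
$$\sigma\|u-v\|^2\le\langle\nabla H(v)-\nabla H(u),u-v\rangle\le\langle p-q,u-v\rangle.$$
Now apply Cauchy–Schwarz. ∎

It yields an error bound of the type proved by Pang (1987).

**Lemma A.2** (Error Bound). *For every $\eta_y>0$, we have $\kappa\nu\|y-y^*\|\le Ar$. If $\eta_y\le1/\ell$, then also $\nu(r+\|y^+-y^*\|)\le r/\eta_y$.*

*Proof.* Let $U(z)=z+\eta_y\nabla_yF(x,z)$ and $p=(U(y)-U(y^+))/\eta_y$. Then
$$\nabla_yF(x,y^+)+p=(U(y)-y^+)/\eta_y\in N(y^+).$$
Lemma A.1 with $u=y^+$, $v=y^*$ and $q=0$ gives $\nu\|y^+-y^*\|\le\|p\|$.

The map $U$ is $(1+\eta_y\ell)$-Lipschitz, so
$$\kappa\nu\|y-y^*\|\le\ell r+\kappa(1/\eta_y+\ell)r\le Ar.$$

For the second claim, we use the textbook fact that $\nabla\psi$ is $L$-Lipschitz whenever $\psi$ is differentiable and both $\psi$ and $\frac L2\|\cdot\|^2-\psi$ are convex on $\mathbb R^n$ (Nesterov, 2004, Theorem 2.1.5). If $\eta_y\le1/\ell$, this applies to $\psi=\frac12\|\cdot\|^2+\eta_yF(x,\cdot)$ with $L=1-\eta_y\nu$. Since $\nabla\psi=U$, we get $\|p\|\le(1/\eta_y-\nu)r$. ∎

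The next lemma controls the growth of the gap. It also gives the gradient formula of Danskin (1967).

**Lemma A.3** (Gap). *For every $d\in\mathbb R^m$,*
$$G(x+d,y)\le G(x,y)+\beta\nu\|y-y^*\|\|d\|+\tfrac12\beta^2\nu\|d\|^2.$$
*Consequently, $\Phi$ is differentiable and $\nabla\Phi(x)=\nabla_xF(x,y^*)$.*

*Proof.* Let $z\in\mathcal Y$ and $s=\|z-y^*\|$. Strong concavity gives $F(x,z)\le\Phi(x)-\frac\nu2s^2$. By (3), the function $F(\cdot,z)-F(\cdot,y)$ is $\beta\nu\|z-y\|$-Lipschitz. Hence
$$F(x+d,z)-F(x+d,y)\le G(x,y)-\tfrac\nu2s^2+\beta\nu\big(s+\|y-y^*\|\big)\|d\|.$$
Use $\beta s\|d\|-\frac12s^2\le\frac12\beta^2\|d\|^2$ and maximize over $z$ to obtain the inequality. For $y=y^*$, it says
$$0\le\Phi(x+d)-F(x+d,y^*)\le\tfrac12\beta^2\nu\|d\|^2,$$
which gives the gradient formula. ∎

### A.2 Local Regret: Proof of Theorem 1

Fix $t$, and put $x=x_t$, $u=y_t^*(x)$ and $v=y_{t-1}^*(x)$. Let
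$$a_t=\|\nabla_xf_t(x,u)-\nabla_xf_{t-w}(x,u)\|,\qquad b_t=\|\nabla_yf_t(x,u)-\nabla_yf_{t-w}(x,v)\|.$$
It suffices to prove
$$\|\nabla\Phi_t(x)\|\le\frac\delta w+\frac{\kappa b_t}{w-1}+\frac{a_t}w.\tag{4}$$
Indeed, the square of a sum of three terms is at most three times the sum of their squares, and we have $\sum_ta_t^2\le V_w^1[T]$ and $\sum_tb_t^2\le V_w^2[T]$.

For $t=1$, the left-hand side of (4) equals $a_1/w$ by Lemma A.3. For $t\ge2$, the windows of rounds $t-1$ and $t$ share $j=\min\{t-1,w-1\}$ losses of positive index. Apply Lemma A.1 to their common part $H=F_t(x,\cdot)-f_t(x,\cdot)/w$, with
$$\sigma=j\mu/w,\qquad p=\nabla_yf_t(x,u)/w,\qquad q=\nabla_yf_{t-w}(x,v)/w.$$
This gives $j\mu\|u-v\|\le b_t$. Since $\nu_{t-1}\le j\mu/(w-1)$, we obtain $\nu_{t-1}\|u-v\|\le b_t/(w-1)$.

Let $g$ and $r$ refer to $F_{t-1}$ at $(x_t,y_t)$. Lemma A.3, the smoothness of $F_{t-1}$ and Lemma A.2 give
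$$
\begin{aligned}
\|\nabla\Phi_t(x)\|&\le\|\nabla_xF_{t-1}(x,u)\|+\frac{a_t}w\\
&\le\|g\|+\kappa\nu_{t-1}\big(\|y_t-v\|+\|v-u\|\big)+\frac{a_t}w\\
&\le\|g\|+Ar+\frac{\kappa b_t}{w-1}+\frac{a_t}w.
\end{aligned}
$$
Round $t-1$ stopped at $(x_t,y_t)$, so $\|g\|+Ar\le\sqrt{2S_{t-1}(x_t,y_t)}\le\delta/w$. This proves (4). ∎

### A.3 Oracle Queries: Proof of Theorem 2

#### A.3.1 Supporting Lemma

**Lemma A.4** (One-step Descent). *Suppose that $\eta_y\le1/\ell$ and*
$$\eta_x(\ell+3\beta^2\mu)\le\frac16,\qquad \eta_x\Big(\frac5{12}A^2+\frac{9\beta^2}{2\eta_y^2}\Big)\le\frac2{\eta_y}-\ell.\tag{5}$$
*Then every step (1) satisfies $\Psi(x,y)-\Psi(x^+,y^+)\ge\frac5{12}\eta_xS(x,y)$.*

*Proof.* First move $y$. The projection inequality gives $\langle\nabla_yF(x,y),y^+-y\rangle\ge r^2/\eta_y$. Since $\Psi=3\Phi-2F$ and $F$ is $\ell$-smooth,
$$\Psi(x,y)-\Psi(x,y^+)\ge(2/\eta_y-\ell)\,r^2.\tag{6}$$

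Next move $x$ by $d=-\eta_xg$. Smoothness with (3), and Lemma A.3 at $(x,y^+)$, give respectively
$$
\begin{aligned}
F(x^+,y^+)-F(x,y^+)&\le-\eta_x\|g\|^2+\beta\nu r\|d\|+\tfrac12\ell\|d\|^2,\\
G(x^+,y^+)-G(x,y^+)&\le\beta\nu\|y^+-y^*\|\|d\|+\tfrac12\beta^2\mu\|d\|^2.
\end{aligned}
$$
Add the first line to three times the second. By Lemma A.2, the first condition in (5), and then Young's inequality,
$$
\begin{aligned}
\Psi(x^+,y^+)-\Psi(x,y^+)&\le-\frac{11}{12}\eta_x\|g\|^2+\frac{3\beta}{\eta_y}r\|d\|\\
&\le-\frac5{12}\eta_x\|g\|^2+\frac{9\beta^2\eta_x}{2\eta_y^2}r^2.
\end{aligned}\tag{7}
$$
Subtract (7) from (6) and use the second condition in (5). ∎

#### A.3.2 Proof of Theorem 2

**Counting the iterations.** Assume (5), which is verified below. Every inner iteration has $S_t>\delta^2/(2w^2)$, so it lowers $\Psi_t$ by at least $5\eta_x\delta^2/(24w^2)$. Since $\Psi_t\ge\Phi_t\ge-M$, every inner loop terminates.

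On $\mathbb R^m\times\mathcal Y$, the difference $|F_t-F_{t-1}|$ is at most $M/w$ for $t\le w$ and at most $2M/w$ afterwards. The same bounds hold for $|\Phi_t-\Phi_{t-1}|$, and five times these bounds hold for $|\Psi_t-\Psi_{t-1}|$.

Put $k=\min\{T,w\}$ and $z_t=(x_t,y_t)$. Using $\Psi_0=0$ and $\Psi_T\ge\Phi_T\ge-kM/w$, we get
$$
\begin{aligned}
\frac{5\eta_x\delta^2}{24w^2}\,\tau&\le\sum_{t=1}^T\big(\Psi_t(z_t)-\Psi_t(z_{t+1})\big)\\
&=\sum_{t=1}^T\big(\Psi_t(z_t)-\Psi_{t-1}(z_t)\big)-\Psi_T(z_{T+1})\\
&\le\frac{5(2T-k)M}w+\frac{kM}w\le\frac{10MT}w.
\end{aligned}
$$
Thus $\tau\le48MwT/(\eta_x\delta^2)$. A test and the step that follows it share one evaluation of $\nabla F_t$, which takes at most $w$ gradient calls.

**Checking the stepsizes.** Put $s=\kappa-1\ge0$, and note that $\beta^2\mu=(\kappa-1/\kappa)\ell\le\min\{2s,\kappa\}\,\ell$.

In cases (a) and (b), the first condition in (5) follows from $6(1+6s)\le8(1+s)^3$, which holds because $2-12s+24s^2>0$. In case (c), it follows from $(1+3\kappa)/(30\kappa^2)\le1/6$.

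For the second condition:

- In case (a), $A=\frac32(4\kappa+1)\ell$, and the condition becomes $5(4\kappa+1)^2+96(\kappa^2-1)\le128\kappa^3$. The right side minus the left is $3-8s+208s^2+128s^3>0$.
- In case (b), $A=(4\kappa+2)\ell\le5\kappa\ell$, so the left side is at most $15\ell/(8\kappa)\le\ell$.
- In case (c), $A\le6\kappa/\eta_y$, so the left side is at most $(15+\frac92)/(30\eta_y)\le1/\eta_y\le2/\eta_y-\ell$. ∎

### A.4 Remarks on Constants and Variants

*Remark 1* (The remaining stepsize case). Let $\eta_x=1/(8\kappa^3\ell)$ and $\eta_y=1/\ell$. For all $\kappa\ge1$, we have $A\le6\kappa\ell$ and $24\kappa^2-9\le16\kappa^3$. The second condition in (5), and hence Lemma A.4, therefore holds with $5/24$ in place of $5/12$. This gives $\tau\le768\kappa^3\ell MwT/\delta^2$. We do not claim the constant $384$ for this pair when $\kappa<2$. The original derivation does not establish it either, since combining its equations (26) and (27) puts a factor $10$ on the decrease of $\Phi$ that is absent from its equation (28).

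*Remark 2* (Variants of the loop). Theorem 1 uses only the stopping test, so it holds unchanged for both variants below.

*One forced step per round.* By Lemma A.4, a forced step never raises $\Psi_t$, so the bound of Theorem 2 grows by at most $T$. Here $\tau\ge T$, so there are at most $2w\tau$ gradient calls. The extra $T$ is covered by the term $576\kappa^3T$ that the last step of the original proof yields. The second term of (2) appears to be a misprint for it. As printed, (2) would contradict $\tau\ge T$ when $\mu>576\kappa^2$ and $\delta$ is large.

*Updating $x$ before $y$.* Theorem 2(c) remains valid. The first line of (7) also bounds $\Psi(x^+,y)-\Psi(x,y)$, because $\nu\|y-y^*\|\le r/\eta_y$ by Lemma A.2. The subsequent ascent step has length $r'\ge r-\eta_y\ell\|d\|\ge r-\|d\|$, so $r'^2\ge r^2-2r\|d\|$. Applying (6) at $x^+$ therefore loses at most $4r\|d\|/\eta_y$. This replaces $3\beta$ in (7) by $3\beta+4\le5\kappa$. The check of case (c) still succeeds, since $15+\frac{25}2\le30$.
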